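# How Many Analog Products Does Cold-Start Life-Cycle Forecasting Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** **Problem definition:** A cold-start forecaster learns from $n$ earlier products, called analogs, and updates as a new product's sales arrive. We ask how large $n$ must be to match the Bayesian oracle that knows how product types are distributed. The family of life-cycle laws is known, the distribution of types is arbitrary, and forecasts are judged by a bounded quadratic score such as the continuous ranked probability score (CRPS).

**Methodology/results:** For every family that is totally bounded in total variation, minimax regret is governed by the worst-case in-sample optimism of the Bayesian analog ensemble. When the analogs' types are observed, optimism determines the library size needed for regret $\varepsilon$, up to absolute constants in the accuracy and a factor of order $\log(1/\varepsilon)$. When only their sales are observed, the further factor is at most of order $1/\varepsilon$ times a log covering number. We also solve two standard models for both kinds of library. For stochastic Bass diffusion with market size of order $N$, imitation coefficient of order one and innovation coefficient of order $A/N$, where $1\le A\le N$, the threshold for matching the oracle at every forecast origin is $\min\{A^{1/2}N^{1/3},A^{-1/5}N^{4/5}\}$ analogs. For Poisson sales with an arbitrary unimodal intensity bounded by $N$, it is $\exp(\Theta(N^{1/3}))$.

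**Managerial implications:** Early sales can make the oracle harder to match. With too few analogs, there is a stage after launch at which no method has a better worst-case guarantee, asymptotically, than a constant forecast.

## 1. Introduction

Firms must commit inventory and capacity before a new product has revealed its life-cycle. They therefore borrow information from earlier products and revise the forecast as sales arrive. Zhou et al. (2026) build this procedure into one generative model, the Conditional Diffusion Life-cycle Forecaster (CDLF). It conditions on descriptors, reference trajectories and the observed prefix.

Every such method must learn from history how early sales relate to later outcomes. That history is often short. The two studies of Zhou et al. contain 86 microprocessors and 12 language-model repositories.

### 1.1. From error propagation to the size of the reference library

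Zhou et al. prove that, under a contraction condition, small one-step errors remain small over the horizon. Their benchmark is the best model in a class, and their bound takes the one-step errors as given. This leaves the statistical question open:

*How many historical products does any method need in order to forecast, at each stage of a launch, as well as someone who knows the population of products?*

Two effects compete. A longer prefix distinguishes more types of product, so fewer analogs remain relevant. It may also reveal the future directly, so that analogs become unnecessary.

### 1.2. A characterization of cold-start regret

Draw $M$ product types and treat them as the whole population. The resulting Bayesian ensemble reports a forecast error that is too low on average. We call the shortfall its *optimism*.

Theorem 1 shows that worst-case optimism bounds the regret of the best possible forecaster from both sides. It covers bounded quadratic scores and all totally bounded families. It needs no contraction, mixing or smoothness condition, and its constants do not depend on the horizon. When the library contains sales rather than types, the upper bound has one additional covering term.

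Theorem 2 treats stochastic Bass diffusion. Consider a market of order $N$ driven by word of mouth, and forecast lifetime demand after $k$ adoptions. The oracle can be matched while $k\ll n^2$, and again once $k\gg N^{2/3}$. Between these points, minimax regret tends to its largest possible value. Closing the gap takes order $N^{1/3}$ analogs. Theorem 3 shows that assuming only a unimodal sales curve raises the requirement to $\exp(\Theta(N^{1/3}))$.

Section 2 reviews related work and Section 3 states the problem. Section 4 gives the general results, Section 5 applies them, and Section 6 concludes. Proofs are in the appendix.

## 2. Related Work

### 2.1. Cold-start Forecasting and the Limits of Early Data

Methods that transfer life-cycle information across products include Lenk and Rao (1990), Hu et al. (2019), Lei et al. (2023) and Guo et al. (2025). Our lower bounds apply to all such methods, with $n$ counting every product used for training or retrieval.

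The closest theoretical work is Baek et al. (2021). They show that estimating market size from a single Bass or epidemic trajectory requires order $N^{2/3}$ observations. That boundary is theirs. We determine how many other trajectories are needed before it is reached. A recent preprint (arXiv:2612.17167) gives minimax rates for a different cold-start problem, based on a shared low-rank state.

### 2.2. Empirical Bayes and Information-theoretic Methods

Regret against a prior-informed oracle goes back to Robbins (1956). Sharp or nearly sharp bounds are known for particular likelihoods, notably the Gaussian and Poisson (Jiang and Zhang 2009, Polyanskiy and Wu 2021). Here the family is general, and the library is observed more fully than the new product.

Several ingredients are established. Optimism is the bias of a sample-average optimal value (Mak et al. 1999). Our additive lower bound is a no-free-lunch argument of the kind used by Shalev-Shwartz et al. (2010). Truncating the information density is standard in channel resolvability (Han and Verdú 1993) and importance sampling (Chatterjee and Diaconis 2018). Our passage from types to sales uses the chain rule as in Yang and Barron (1999).

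To our knowledge, the two-sided comparison with optimism and the two library-size thresholds are new. The main step is to show that small optimism suffices for learning even where the ensemble itself forecasts badly.

## 3. Problem Formulation

A product has a type $\theta\in\Theta$ and a complete life-cycle $X\sim P_\theta$. The family $\{P_\theta\}$ is known. Types are drawn independently from an unknown prior $G$.

A *task* is a possibly randomized map from $X$ to a pair $(Y,Z)$. Here $Y$ is the information available at the forecast origin. The target $Z$ lies in the ball $\mathbb B$ of radius $1/2$ about zero in a separable Hilbert space. A forecast $F\in\mathbb B$ incurs loss $\|F-Z\|^2\le1$.

For a summary $z\in[0,1]$, such as normalized lifetime demand, take
$$Z=\mathbf 1\{z\le\cdot\}-\tfrac12\in L^2[0,1].$$
The loss of a centered predictive distribution function is then its CRPS. Projecting any forecast onto these functions can only lower its loss. Bounded kernel scores for whole trajectories fit the same form after rescaling (Gneiting and Raftery 2007). Rolling evaluation is covered by drawing the origin and horizon at random and including them in $Y$.

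The oracle forecast and its risk are
$$F_G(y)=\mathbb E_G[Z\mid Y=y],\qquad r(G)=\mathbb E_G\|F_G(Y)-Z\|^2 .$$
A forecaster $\widehat F$ sees $n$ complete historical life-cycles and the new product's $Y$. Its regret is
$$\mathbb E\|\widehat F-Z\|^2-r(G)=\mathbb E\|\widehat F-F_G(Y)\|^2. \tag{1}$$

Let $R_n$ be the infimum over forecasters of the supremum of (1) over all priors. Let $R_n^\circ$ be the same quantity when the historical *types* are observed. Life-cycles can be simulated from types, and the constant forecast $0$ has loss at most $1/4$. Hence
$$R_n^\circ\le R_n\le\tfrac14 .$$
Throughout, $c$ and $C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

## 4. Methodology

### 4.1. Method Overview

Let $G_M$ be the empirical distribution of $M$ draws from $G$. The forecast $F_{G_M}$ is the analog ensemble: it weights each drawn type by its likelihood for the prefix. Define its optimism by
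$$\Delta_M(G)=r(G)-\mathbb E\,r(G_M),\qquad \Delta_M=\sup_G\Delta_M(G).$$
Since $r$ is concave, $\Delta_M(G)$ is nonnegative and nonincreasing in $M$.

To connect optimism with regret, we fix a prefix and split types by likelihood. Types of moderate likelihood matter through their average, which the library estimates. Types of very high likelihood may be too rare to appear in the library. But whenever one of them is drawn into an ensemble, it dominates that ensemble's forecast. Any disagreement among such types must therefore show up as optimism.

### 4.2. Theoretical Analysis

**Assumption 1.** All spaces are standard Borel and all kernels are measurable. For every $\eta>0$, some finite set of types approximates the law of $(Y,Z)$ under every type to within total variation $\eta$. Let $K(\eta)$ be the smallest size of such a set.

**Theorem 1 (Regret and Optimism).** *Under Assumption 1, the following hold for all positive integers $n,M,\ell$ and all $\eta>0$.*

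*(a) Lower bounds:*
$$R_n^\circ\ge\tfrac13\Delta_{2n},\qquad R_n^\circ\ge\Delta_M-\frac{n}{4M}.$$

*(b) Upper bound: if $M\le n$, then*
$$R_n^\circ\le C\left(\Delta_M+e^{-n/(24M)}\right).$$

*(c) From types to sales:*
$$R_n\le R_\ell^\circ+\frac{\ell}{2n}\log\!\Big(e+\frac{eK(\eta)}{\ell}\Big)+2\eta .$$

Let $n^\circ(\varepsilon)$ and $M(\varepsilon)$ be the smallest positive indices at which $R_n^\circ$ and $\Delta_M$ are at most $\varepsilon$. For $\varepsilon\le1/4$, parts (a) and (b) give
$$\tfrac12M(3\varepsilon)\le n^\circ(\varepsilon)\le C\,M(\varepsilon/C)\log(1/\varepsilon).$$
Optimism therefore controls both the onset of learning and its rate.

The covering term in (c) cannot be dropped. Let $\theta\in\{\pm\frac12\}^d$, let $Y$ be uniform on $\{1,\dots,d\}$, and let $X=(Y,Z)=(Y,\theta_Y)$. Then $\Delta_M\le1/(4M)$. However, a prior concentrated at a uniformly random $\theta$ gives $R_n\ge(1-n/d)/4$.

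Optimism can in turn be read from the likelihood. Assumption 1 implies that the laws of $Y$ have densities $p_\theta$ with respect to a common measure, written $dy$. Let $p_G=\int p_\theta\,dG$, and let $F_\theta$ be the oracle forecast for a known type. Define
$$L=\frac{p_\theta(Y)}{p_G(Y)},\qquad \Gamma(t)=\sup_G\mathbb E_G\big[\|F_\theta(Y)-F_G(Y)\|^2;\ L>t\big].$$

**Proposition 1 (Information Criterion).** *Under Assumption 1, for all $M\ge1$ and $t>0$,*
$$\Gamma(t)-\frac{2M}{t}\le\Delta_M\le2\sqrt{\Gamma(t)}+\sqrt{t/M}.$$

The quantity $\log L$ measures how much the prefix reveals about the type. Informally, $n$ observed types suffice exactly when every prefix carrying more than about $\log n$ nats already determines the forecast.

**Corollary 1.** *Under Assumption 1, $R_n\le3\,(K(\eta)/n)^{1/3}+4\eta$ for all $n\ge1$ and $\eta>0$.*

## 5. Analytical Studies

### 5.1. Study 1: Stochastic Bass Diffusion

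#### 5.1.1. Setup

We use the pure-birth form of the Bass (1969) model (cf. Niu 2002). Fix an integer $N$ and a number $A\in[1,N]$. A type consists of an integer market size $m\in[N,2N]$, an initial adoption rate $a\in[A,2A]$ and an imitation coefficient $q\in[1,2]$. After $j<m$ adoptions, the next arrives at rate
$$\lambda_j=(1-j/m)(a+qj).$$
The innovation coefficient is $a/m$. Let $x(t)$ be the number of adoptions by time $t$, divided by $N$.

An *origin* is a calendar date, an adoption count $k\le N$, or an independent random choice among these. The forecaster sees the record up to the origin. A *curve target* is a map $Z(x)\in\mathbb B$ with
$$\|Z(x)-Z(x')\|^2\le\|x-x'\|_\infty .$$
One example is lifetime demand $z=m/N-1$, scored by CRPS. Define
$$J(k)=\Big(1+\sqrt{\min\{k,A\}}\Big)\Big(1+\frac{k^{3/2}}{A+k}\Big),$$
$$k_*=\max\{N^{2/3},(NA)^{2/5}\},\qquad n_*=\min\{A^{1/2}N^{1/3},A^{-1/5}N^{4/5}\}.$$

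#### 5.1.2. Results and Discussion

**Theorem 2 (Bass Life-Cycles).** *Let $N\to\infty$, with $A$, $n\ge1$ and $k$ allowed to depend on $N$.*

*(a) If $n/n_*\to\infty$, then $R_n\to0$ uniformly over all origins and curve targets.*

*(b) Forecast lifetime demand at the $k$th adoption, under CRPS. If $n/J(k)\to\infty$ or $k/k_*\to\infty$, then $R_n\to0$. If $n/J(k)\to0$ and $k/k_*\to0$, then $R_n^\circ\to1/4$.*

*(c) If $n/n_*\to0$, then $R_n^\circ\to1/4$ for lifetime demand along some sequence of origins.*

The product's own history becomes sufficient at $k_*$. Until then, $J(k)$ counts the distinguishable prefix laws, and the library must keep pace with it.

**Table 1.** Thresholds for Bass diffusion.

| Innovation coefficient | Own adoptions $k_*$ | Analogs $n_*$ |
|---|---|---|
| Order $1/N$ | $N^{2/3}$ | $N^{1/3}$ |
| Order $N^{-1/3}$ | $N^{2/3}$ | $N^{2/3}$ |
| Order $1$ | $N^{4/5}$ | $N^{3/5}$ |

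Intermediate innovation requires the largest library. It makes the initial rate precisely measurable while market size is still hidden.

### 5.2. Study 2: Unimodal Life-Cycles

#### 5.2.1. Setup

A type is now any function $f:[0,1]\to[0,1]$ that is nondecreasing up to some time and nondecreasing afterwards. Sales form a Poisson process with intensity $Nf$.

#### 5.2.2. Results and Discussion

**Theorem 3 (Unimodal Life-Cycles).** *There are absolute constants $c,C>0$ such that, as $N\to\infty$:*

*(a) If $n\ge\exp(CN^{1/3})$, then $R_n\to0$ uniformly over all tasks.*

*(b) Forecast at time $1/2$ the summary $z=\min\{1,2S/N\}$ under CRPS, where $S$ is the remaining demand. If $n\le\exp(cN^{1/3})$, then $R_n^\circ\to1/4$.*

A rising sales curve has order $N^{1/3}$ separately detectable features. An arbitrary population can tie any combination of them to later success. Unimodality alone therefore cannot justify a library of polynomial size.

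## 6. Concluding Remarks

For bounded quadratic scores and totally bounded families, the optimism of the analog ensemble characterizes the minimax cost of learning from historical types. Sales-only libraries incur an additional covering term, which does not change the order of either threshold in Section 5.

These are worst-case statistical results, and we make no claim of computational efficiency. The lower bounds use populations with fine structure, and smoother populations can be much easier. Such knowledge can be included by treating each admissible smooth prior as a single type. It follows that a guarantee for CDLF below our thresholds must rest on an assumption about the population. Determining which such assumptions hold in product data is a natural next step.

# Appendix

## A. Proof of Theorem 1

Set $F_G(y)=0$ when $p_G(y)=0$. Applying (1) to the forecast $F_G$ under the prior $G_M$, and then averaging, gives
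$$\Delta_M(G)=\mathbb E\int p_{G_M}\|F_{G_M}-F_G\|^2\,dy. \tag{A.1}$$

### A.1. Lemmas for the Proof of Theorem 1

Let $\mathcal C$ be the cone of pairs $v=(p,w)$ with $\|w\|\le p/2$, and write $p(v)=p$. For $\phi\in\mathbb B$, set $e_\phi(0)=0$ and
$$e_\phi(v)=\frac{\|w-p\phi\|^2}{p}=\sup_g\big\{2\langle w-p\phi,g\rangle-p\|g\|^2\big\}.$$
This function is convex and positively homogeneous, hence subadditive. The maximizing $g$ has norm at most one, so
$$e_\phi(v)\le p(v),\qquad e_\phi(v)\le e_\phi(v+v')+3p(v'). \tag{A.2}$$
The triangle inequality gives
$$e_\phi(v)\le2e_{\phi'}(v)+2p(v)\|\phi-\phi'\|^2,\qquad p(v)\|\phi-\phi'\|^2\le2e_\phi(v)+2e_{\phi'}(v). \tag{A.3}$$
When $\tau=0$, read $\min\{1,p/\tau\}$ as $\mathbf 1\{p>0\}$.

**Lemma 1 (What a sample detects).** *Let $v=(p,w)$ be a random element of $\mathcal C$ with finitely many values, and suppose $\mathbb E\min\{1,p/\tau\}\le1/(2M)$. Let $D=\mathbb E\,e_\phi(\bar v)$, where $\bar v$ averages $M$ independent copies. Then*
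$$e_\phi\big(\mathbb E[v;p\le\tau]\big)+\mathbb E[e_\phi(v);p>\tau]\le9D.$$
*Moreover, $e_\phi(\mathbb E\tilde v)\le9D$ for the capped vector $\tilde v=v\min\{1,\tau/p\}$.*

*Proof.* Call a copy heavy if $p>\tau$. Let $\rho$ be the probability of this, and let $l=\mathbb E[v;p\le\tau]$. Then $\rho\le1/(2M)$, $p(l)\le\tau/(2M)$ and $(1-\rho)^{M-1}\ge1/2$.

Jensen's inequality on the event that no copy is heavy gives
$$D\ge(1-\rho)^{M-1}e_\phi(l)\ge\tfrac12e_\phi(l).$$
On the event that exactly one is heavy, the sum of the others has conditional mean $u=(M-1)l/(1-\rho)$. Jensen's inequality now gives
$$D\ge\tfrac12\mathbb E[e_\phi(v+u);p>\tau].$$

Since $(M-1)/(1-\rho)\le M$, we have $p(u)\le\tau/2$ and $e_\phi(u)\le2MD$. For heavy $v$, therefore, $p(u)\le p(v)/2$. Writing $v=(v+u)-u$ in the numerator of $e_\phi(v)$ yields
$$e_\phi(v)\le3e_\phi(v+u)+e_\phi(u).$$
Thus $\mathbb E[e_\phi(v);p>\tau]\le6D+2\rho MD\le7D$, which proves the first claim. The second follows from subadditivity and convexity. ∎

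For a fixed $y$ and a prior $G$ on finitely many types, let
$$\psi_G(t)=\int\min\{1,p_\theta(y)/t\}\,dG.$$
This function is continuous and nonincreasing on $[0,\infty)$, and tends to zero.

**Lemma 2 (Choosing the threshold).** *Let $\tau=\min\{t\ge0:\psi_{G_n}(t)\le1/(4M)\}$. Let $\mathcal E$ be the event that $\psi_G(\tau)\le1/(2M)$ and, if $\tau>0$, also $\psi_G(\tau)\ge1/(8M)$. Then*
$$\mathbb P(\mathcal E^c)\le\delta:=2e^{-n/(24M)}.$$

*Proof.* The first condition can fail only if there is a deterministic $t_1$ with $\psi_G(t_1)=1/(2M)$. Failure forces $\tau<t_1$, so $\psi_{G_n}(t_1)\le1/(4M)$. By the Chernoff bound, this has probability at most $e^{-n/(16M)}$.

Let $t_2=\min\{t:\psi_G(t)\le1/(8M)\}$. If the second condition fails, then $\tau\ge t_2$ and $\psi_{G_n}(t_2)\ge\psi_{G_n}(\tau)=1/(4M)$. This has probability at most $e^{-n/(24M)}$. ∎

### A.2. Proof of Theorem 1

**Part (a), first bound.** Fix a prior $\pi$ and let the true prior be $G=\pi_{2n}$. The library involves at most $n$ of its $2n$ atoms. Complete their indices to a set of size $n$ and reveal those atoms. Then $G=(G'+G'')/2$, where $G'$ and $G''$ are independent copies of $\pi_n$ and only $G'$ is revealed. The best forecast is $f(G')=F_{(G'+\pi)/2}$.

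Fix $y$ and translate the Hilbert space so that $F_\pi(y)=0$. Put
$$U=\mathbb E(p_{G'}+p_{G''})\|F_G-f(G')\|^2,\qquad V=\mathbb E(p_{G'}+p_\pi)\|f(G')\|^2 .$$
Then $R_n^\circ\ge\frac12\int U\,dy$. Conditional orthogonality and (A.1) give $\Delta_{2n}(\pi)=\frac12\int(U+V)\,dy$.

Our centering implies $\mathbb E[p_{G'}f(G')]=-p_\pi\mathbb Ef(G')$. By symmetry and independence,
$$4U\ge\mathbb E(p_{G'}+p_{G''})\|f(G')-f(G'')\|^2=2V+4p_\pi\|\mathbb Ef(G')\|^2\ge2V.$$
Hence $U\ge(U+V)/3$. Integrate and take the supremum over $\pi$.

**Part (a), second bound.** Let $G=\pi_M$. With probability at least $1-n/M$, the new product's atom index is absent from the library. Its type is then an independent draw from $\pi$, so its expected loss is at least $r(\pi)$. The average regret is thus at least $(1-n/M)r(\pi)-\mathbb Er(\pi_M)$. Now use $r(\pi)\le1/4$.

**Reduction for the upper bounds.** It suffices to treat priors supported on an arbitrary finite set of types. In (b), round the observed types to an $\eta'$-net, which costs at most $2\eta'$. In (c), use the library only through $n$ pairs $(Y_i,Z_i)$. Passing to an $\eta'$-net then costs at most $(n+2)\eta'$. In both cases let $\eta'\to0$.

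Fan's (1953) theorem allows supremum and infimum to be exchanged when the payoff is continuous and concave on a compact convex set and convex in the other argument. Apply it to distributions over the simplex of priors. We may then assume that $G$ is random with a known law, and bound the Bayes regret.

**Part (b).** Let $\mathcal L$ be the library and $G_n$ its empirical distribution. Put $\pi=\mathbb E[G\mid\mathcal L]$ and forecast $F_\pi$.

Fix $y$ and write $v_G=(p_G,p_GF_G)$, which is linear in $G$. We must bound $\int\mathbb E\,e_{F_\pi}(v_G)\,dy$. Take $\tau$ and $\mathcal E$ from Lemma 2, and put $s=\tau/M$. Using fresh samples for $G_M$ and $\pi_M$, define
$$D_1=e_{F_G}(v_{G_n}),\qquad D_2=\mathbb E[e_{F_G}(v_{G_M})\mid G],$$
$$D_3=\mathbb E[e_{F_\pi}(v_{\pi_M})+3p_G\mathbf 1_{\mathcal E^c}\mid\mathcal L].$$
By (A.1), monotonicity of optimism, and Lemma 2 applied conditionally on $G$,
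$$\int\mathbb E(D_1+D_2+D_3)\,dy\le3\Delta_M+3\delta. \tag{A.4}$$
The definition of $\tau$ gives $p_{G_n}\ge s/4$, so
$$s\|F_{G_n}-F_G\|^2\le4D_1. \tag{A.5}$$

We apply Lemma 1 twice.

1. On $\mathcal E$, apply it to $v_\theta$ with $\theta\sim G$ and center $F_G$. Its $D$ equals $D_2$.
2. Given $\mathcal L$, draw $G$ from the posterior and then $\theta\sim G$. Apply the lemma to $v_\theta\mathbf 1_{\mathcal E}$ with center $F_\pi$. Since $\theta$ has conditional law $\pi$, (A.2) shows that its $D$ is at most $D_3$.

Let $\alpha=\mathbb P(\mathcal E\mid\mathcal L)$ and $u=\mathbb E[\tilde v_\theta\mathbf 1_{\mathcal E}\mid\mathcal L]$. On $\mathcal E$, the first coordinate of $\int\tilde v_\theta\,dG$ lies in $[s/8,s/2]$. Hence $p(u)\ge\alpha s/8$.

The second application gives $e_{F_\pi}(u)\le9D_3$. The first, with convexity, (A.3) and (A.5), gives
$$e_{F_{G_n}}(u)\le\mathbb E[18D_2+4D_1\mid\mathcal L].$$
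The second inequality in (A.3) therefore yields
$$\alpha s\|F_{G_n}-F_\pi\|^2\le C\,\mathbb E[D_1+D_2+D_3\mid\mathcal L]. \tag{A.6}$$

On $\mathcal E$, split $v_G$ at $p_\theta=\tau$. The lower part has first coordinate at most $s/2$. Subadditivity, the first application, (A.3) and (A.5) give
$$e_{F_\pi}(v_G)\le18D_2+8D_1+2s\|F_{G_n}-F_\pi\|^2+\int_{p_\theta>\tau}e_{F_\pi}(v_\theta)\,dG .$$
Multiply by $\mathbf 1_{\mathcal E}$ and condition on $\mathcal L$. The third term is bounded by (A.6). The fourth is at most $9D_3$ by the second application.

On $\mathcal E^c$, use $e_{F_\pi}(v_G)\le p_G$, which contributes at most $\delta$ after integration. Now (A.4) proves (b).

**Part (c).** For the analysis only, draw $\ell$ further types from $G$ and round them to a smallest $\eta$-net. Let $S$ be the resulting multiset. Its entropy satisfies
$$H(S)\le\log\binom{K(\eta)+\ell}{\ell}\le\ell\log\!\big(e+eK(\eta)/\ell\big).$$
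Feeding $S$ in random order to a near-minimax forecaster shows that the Bayes regret given $S$ is at most $R_\ell^\circ+2\eta$.

Let $W_i=(Y_i,Z_i)$ be the library pairs and $W=(Y,Z)$ the new pair. By the chain rule and exchangeability, some $j<n$ satisfies
$$I(S;Z\mid Y,W_{1:j})\le I(S;W\mid W_{1:j})\le H(S)/n .$$
Adding $W_{1:j}$ to $S$ cannot increase Bayes risk. Removing $S$ afterwards increases it by
$$\mathbb E\big\|\mathbb E[Z\mid Y,W_{1:j},S]-\mathbb E[Z\mid Y,W_{1:j}]\big\|^2\le\frac{H(S)}{2n}.$$
The last step uses Pinsker's inequality and the fact that $\mathbb B$ has diameter one. ∎

### A.3. Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* Let $\theta_1,\dots,\theta_M$ be the atoms of $G_M$. By (A.1) and symmetry,
$$\Delta_M(G)=\mathbb E\|F_{G_M}(Y)-F_G(Y)\|^2,\qquad Y\sim p_{\theta_1}.$$
We have $\|F_{G_M}-F_{\theta_1}\|\le\sum_{i\ge2}p_{\theta_i}/p_{\theta_1}$. Given $(\theta_1,Y)$, the right side has mean at most $M/L$. The squared norm is 2-Lipschitz on the unit ball, so restricting to $L>t$ proves the lower bound.

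For the upper bound, replace the squared norm in (A.1) by the norm:
$$\Delta_M(G)\le\int\mathbb E\Big\|\frac1M\sum_ip_{\theta_i}(F_{\theta_i}-F_G)\Big\|\,dy .$$
The summands have mean zero. Split each at $p_{\theta_i}=tp_G$ and center both parts. By its second moment, the lower part contributes at most $p_G\sqrt{t/M}$ at each $y$. By the triangle and Cauchy–Schwarz inequalities, the upper part integrates to at most $2\sqrt{\Gamma(t)}$. ∎

*Proof of Corollary 1.* Write $K=K(\eta)$, and assume $n\ge K$, since otherwise the claim is trivial. For a prior on $K$ types, the ensemble $F_{G_\ell}$ has regret at most $2\,\mathbb E\,\mathrm{TV}(G,G_\ell)\le\sqrt{K/\ell}$. Rounding types gives $R_\ell^\circ\le\sqrt{K/\ell}+2\eta$. Apply Theorem 1(c) with $\ell=\lceil K^{1/3}n^{2/3}\rceil$. ∎

## B. Proof of Theorem 2

The type space is compact and $P_\theta$ is continuous in total variation, so Assumption 1 holds. Write
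$$\lambda_j=a+\beta j-\gamma j^2,\qquad \beta=q-a/m,\quad\gamma=q/m .$$
The coordinates $(a/A,\beta,N\gamma)$ lie in a fixed bounded set. Define
$$I_1=\sqrt{\min\{k,A\}},\qquad I_2=\frac{k^{3/2}}{A+k},\qquad I_3=\frac{kI_2}{N}.$$
Substitution gives $I_3(k_*)\asymp1$, $J(k_*)\asymp n_*$ and $k_*\le N^{4/5}$. Multiplying $k$ by $t\ge1$ multiplies $I_3$ by a factor in $[t^{3/2},t^{5/2}]$ and $J$ by a factor in $[1,t^2]$.

For $h\ge3$ and $u_j=(1,j/h,j^2/h^2)^\top$,
$$\sum_{j=0}^{h-1}u_ju_j^\top\succeq ch\,\mathrm{Id}. \tag{B.1}$$
Indeed, the sum divided by $h$ is positive definite for every $h\ge3$ and converges to the Hilbert matrix.

### B.1. Lemmas for the Proof of Theorem 2

For the laws of the first $k$ waiting times, let $B(\theta,\theta')=\int\sqrt{p_\theta p_{\theta'}}$.

**Lemma 3 (Geometry of prefixes).** *For $3\le k\le N/2$,*
$$-\log B(\theta,\theta')\asymp I_1^2\frac{(a-a')^2}{A^2}+I_2^2(\beta-\beta')^2+I_3^2N^2(\gamma-\gamma')^2 .$$
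*For $0<\eta\le1$, these laws can be divided into at most $C\eta^{-3}J(k)(1+I_3)$ classes of total variation diameter at most $\eta$.*

*Proof.* The waiting times are independent exponentials, so
$$B=\prod_{j<k}\frac{2\sqrt{\lambda_j\lambda_j'}}{\lambda_j+\lambda_j'}.$$
Both rates lie in $[(A+j)/2,\,2(A+j)]$. Hence
$$-\log B\asymp\sum_{j<k}\frac{(\lambda_j-\lambda_j')^2}{(A+j)^2}.$$

For the upper bound, use $\sum_{j<k}(A+j)^{-2}\le2I_1^2/A^2$ and $j/(A+j)\le k/(A+k)$.

For the lower bound, replace the denominators by $(A+k)^2$ and apply (B.1) with $h=k$. This gives the second and third terms. For the first, keep only $j<h=\min\{k,\lceil A\rceil+2\}$, where $A+j\le5A$, and apply (B.1) again.

Finally, use $\mathrm{TV}\le\sqrt{-2\log B}$ and divide the coordinate set into boxes with sides $c\eta/(1+I_i)$. ∎

**Lemma 4 (Own history suffices after $k_*$).** *If $k\le N/2$ and $k/k_*\to\infty$, some adoption curve $\hat x$ computed from the first $k$ adoption times satisfies $\sup_\theta\mathbb E_\theta\|\hat x-x\|_\infty\to0$.*

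*Proof.* All probability bounds below are uniform in $\theta$. Write the waiting times as $W_j=\xi_j/\lambda_j$, with independent standard exponentials $\xi_j$. Take $u_j$ as in (B.1) with $h=k$. Choose $\hat\theta$ to minimize the norm of
$$T(\theta')=\sum_{j<k}u_j(\lambda_j'W_j-1).$$
Then $\|T(\hat\theta)\|\le\|T(\theta)\|=O_P(\sqrt k)$.

As polynomials in $j$, we have $\hat\lambda_j-\lambda_j=u_j^\top d$ for some $d\in\mathbb R^3$. Hence
$$T(\hat\theta)-T(\theta)=\sum_{j<k}W_ju_ju_j^\top d .$$
By (B.1) and Chebyshev's inequality, $\sum_{j<k}\xi_ju_ju_j^\top\succeq ck\,\mathrm{Id}$ with probability tending to one. Since $W_j\ge\xi_j/(2(A+k))$, it follows that $\|d\|=O_P((A+k)/\sqrt k)$. Thus, for all $j\ge k$,
$$|\hat\lambda_j-\lambda_j|\le\zeta j^2/N,\qquad \zeta=2N\|d\|/k^2=O_P(1/I_3)=o_P(1).$$
At $j=m$ we have $\lambda_m=0$ and $|\hat\lambda_m|\ge|\hat m-m|/2$. So $|\hat m-m|\le8\zeta N$.

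Let $\hat x$ keep the first $k$ adoption times and use waiting times $1/\hat\lambda_j$ for $k\le j<\hat m$. Fix $\varepsilon\in(0,1/2)$ and let $m_0=\lfloor(1-\varepsilon)m\rfloor$. For $k\le j\le m_0$ we have $\lambda_j\ge\varepsilon j$. With probability tending to one, $m_0<\hat m$ and $\hat\lambda_j\ge\lambda_j/2$ on this range, so
$$\sum_{j=k}^{m_0}\big|1/\hat\lambda_j-1/\lambda_j\big|\le4\zeta/\varepsilon^2 .$$
Kolmogorov's inequality bounds all partial sums of $W_j-1/\lambda_j$ on this range by $O_P(1/(\varepsilon\sqrt k))$. The first $m_0$ adoption times of $x$ and $\hat x$ therefore differ by at most some $s=o_P(1)$.

Predicted rates are at most $6N$, so the two counts, capped at $m_0$, differ by at most $6Ns+1$. Removing the cap adds at most $\varepsilon m+1+|\hat m-m|$. Hence $\|\hat x-x\|_\infty\le2\varepsilon+o_P(1)$. This distance is bounded by 2 and $\varepsilon$ is arbitrary. ∎

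### B.2. Proof of Theorem 2

**Part (a).** Choose $k_1\le N/2$ with $k_1/k_*\to\infty$ so slowly that $J(k_1)(1+I_3(k_1))=o(n)$. Replace $Z(x)$ by $Z'=Z(\hat x)$, with $\hat x$ from Lemma 4 at $k_1$. Every loss changes by at most $2\|\hat x-x\|_\infty^{1/2}$, so regret changes by $o(1)$ uniformly.

Let $Y'$ be the record stopped at the earlier of the origin and the $k_1$th adoption. If the origin comes first, then $Y'=Y$. Otherwise $Z'$ is a function of $Y'$. So $\mathbb E_G[Z'\mid Y]=\mathbb E_G[Z'\mid Y']$ for every prior.

The pair $(Y',Z')$ is a randomized function of the first $k_1$ waiting times. By Lemma 3, its covering number is $o(n)$ for each fixed $\eta$. Corollary 1 completes the proof.

**Part (b), upper bound.** If $k/k_*\to\infty$, use Lemma 4 at $\min\{k,\lfloor N/2\rfloor\}$. By passing to subsequences, it remains to treat bounded $k/k_*$ with $n/J(k)\to\infty$.

Round $z$ to a grid of mesh $\eta$, which changes each loss by at most $2\sqrt\eta$. By Lemma 3 at $\max\{k,3\}$, the rounded task has covering number $O(\eta^{-4}J(k))$. Apply Corollary 1 and let $\eta\to0$.

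**Part (b), lower bound.** Here $J(k)\to\infty$, $k\to\infty$ and $I_3\to0$. Take the grid
$$a=A\Big(1+\frac{i}{2\lceil I_1\rceil}\Big),\qquad q_0=1+\frac{i'}{4\lceil I_2\rceil},\qquad 0\le i<\lceil I_1\rceil,\quad0\le i'<\lceil I_2\rceil .$$
It has at least $J(k)/4$ points. Attach to each point the two admissible types
$$(m,a,q)=(2N,a,q_0)\quad\text{and}\quad\big(N,a,q_0+a/(2N)\big).$$
Let $G$ be uniform on all these types.

The two types at a grid point share $a$ and $\beta$. By Lemma 3, their prefix laws are within total variation $CI_3$. The same holds for the mixture densities $p_0,p_1$ of $Y$ given the two market sizes. Therefore
$$r(G)=\frac12\int\frac{p_0p_1}{p_0+p_1}\ge\frac14\int\min\{p_0,p_1\}=\frac14-o(1).$$

The values of $I_1a/A$ are spaced at least $1/4$ apart. For each $a$, distinct values of $I_2\beta$ are spaced at least $1/8$ apart. Summing the Gaussian-type bound from Lemma 3 gives $\sum_{\theta'}B(\theta,\theta')\le C$. Hence
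$$\mathbb EL^{-1/2}\le\sum_{\theta,\theta'}G(\theta)\sqrt{G(\theta')}\,B(\theta,\theta')\le\frac{C}{\sqrt{J(k)}} . \tag{B.2}$$

Since $Z$ is a function of the type,
$$\Gamma(t)\ge r(G)-\mathbb P(L\le t)\ge r(G)-C\sqrt{t/J(k)} .$$
Choose $n\ll M\ll t\ll J(k)$. Theorem 1(a) and Proposition 1 give
$$R_n^\circ\ge\Gamma(t)-\frac{2M}{t}-\frac{n}{4M}\ge\frac14-o(1). \tag{B.3}$$

**Part (c).** For $k\le k_*$ we have $J(k)\ge c(k/k_*)^2n_*$. Let $k/k_*\to0$ so slowly that $n/J(k)\to0$, and apply (b). ∎

## C. Proof of Theorem 3

We use one published entropy bound. Monotone functions from $[0,1]$ to $[0,1]$ can be covered by $\exp(C/\delta)$ brackets of $L^2$ width $\delta$ (van der Vaart and Wellner 1996, Theorem 2.7.5). We also use the Poisson identities
$$\int\sqrt{dP_f\,dP_g}=e^{-N\|\sqrt f-\sqrt g\|_2^2/2},\qquad \mathbb E_f\frac{dP_f}{dP_g}=e^{N\int(f-g)^2/g},$$
the second for $g\ge f$.

**Part (a).** The function $\sqrt f$ is the minimum of two monotone functions into $[0,1]$. Hence there is a set $\mathcal U$ of at most $\exp(C/\delta)$ functions such that every type has some $u\in\mathcal U$ with $u\ge\sqrt f$ and $\|u-\sqrt f\|_2\le2\delta$.

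By the first identity, types sharing the same $u$ are within total variation $4\delta\sqrt N$. Assumption 1 therefore holds for every task, with
$$\log K(\eta)\le C\sqrt N/\eta .$$

Now take $\delta=N^{-1/3}$, and let $\nu$ be the uniform mixture of $P_{u^2}$ over $\mathcal U$. Since $(u^2-f)^2/u^2\le4(u-\sqrt f)^2$, the second identity gives
$$\mathbb E_f\frac{dP_f}{d\nu}\le\exp(C/\delta+16N\delta^2)=:Q=\exp(C'N^{1/3}).$$
By data processing, the same bound holds for the laws of $Y$. Write $L=(p_f/p_\nu)(p_\nu/p_G)$. Markov's inequality for each factor gives, under every prior,
$$\mathbb P(L>t)\le(Q+1)/\sqrt t .$$

Take $t=Q^4$, $M=\lceil Q^5\rceil$ and $\ell=\lceil Q^6\rceil$. Proposition 1 gives $\Delta_M\to0$, and Theorem 1(b) gives $R_\ell^\circ\to0$. Theorem 1(c) with $\eta=1/N$ then gives $R_n\to0$ whenever $n\ge Q^7$. None of these bounds depends on the task.

**Part (b).** Divide $[0,1/2)$ into $D=\lfloor(N/256)^{1/3}\rfloor$ equal bins. For $\sigma\in\{0,1\}^D$ and $b\in\{0,1\}$, set
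$$f=\frac14+\frac{i-1+\sigma_i}{4D}\ \text{ on bin } i,\qquad f=b\ \text{ on }[1/2,1].$$
Each such function is unimodal. Let $G$ be uniform on them.

The prefix law depends only on $\sigma$. Each differing bit multiplies the affinity of two prefix laws by at most $\exp(-N/(128D^3))\le e^{-2}$. Summing over $\sigma$ as in (B.2),
$$\mathbb EL^{-1/2}\le2^{-D/2}(1+e^{-2})^D\le e^{-D/5}.$$

The bit $b$ is independent of the prefix. If $b=0$, then $z=0$. If $b=1$, then $z\to1$ in probability. Hence, for every type and prefix,
$$\|F_f-F_G\|^2=\frac14\int_0^1\mathbb P(z>u\mid b=1)^2\,du=\frac14-o(1).$$

Take $t=e^{3D/10}$ and $M=\lceil e^{D/5}\rceil$. Then $\mathbb P(L\le t)\le e^{-D/20}$, so $\Gamma(t)\ge1/4-o(1)$. The first inequality in (B.3) now gives $R_n^\circ\to1/4$ whenever $n\le e^{D/10}$. ∎
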